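# The Limits of Edge Probabilities in Swendsen-Wang Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Swendsen-Wang cuts (SWC) preserves the posterior whatever its edge probabilities are, so one may hope to make it fast by learning them well. We determine how far this can go for two-label attractive posteriors, whose modes are found by a minimum cut. On a connected graph with $n$ vertices, the worst-case relaxation time of optimally tuned SWC lies between $\Omega(e^{c\ell})$ and $e^{O(\ell)}n^3$, where $\ell$ is the largest number of leaves of a spanning tree. With the best data-independent probabilities, it is polynomially related to the number of connected vertex sets. The upper bounds hold at all temperatures, and use auxiliary edges only for non-planar graphs.

Probabilities that also depend on the current state give relaxation time at most $n$ on every tree. They still need $e^{\Omega(n)}$ steps on the pixel lattice when couplings may grow with $n$, and $e^{\Omega(\sqrt n)}$ steps on a bounded-degree planar graph at a fixed temperature. These two bounds hold for every acceptance rule, even if a step may flip $\varepsilon n$ components for a small constant $\varepsilon$.

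## 1. Introduction

Barbu and Zhu [2] extended the Swendsen-Wang method [20] to general posteriors on graph partitions. Their algorithm turns on each edge $e$ inside a region with a probability $q_e$, picks a component, and relabels it. A cancellation makes the acceptance probability computable for arbitrary $q_e$, so the $q_e$ can be learned from the image. Adjustable bond probabilities also appear in [19, 15]. The experiments in [2] show fast mixing at low temperature and a clear advantage of data-driven $q_e$ over constant ones. We ask what the *best possible* $q_e$ can achieve.

There are two lines of rigorous work, both on the classical choice $q_e=1-e^{-\beta_e}$. One proves polynomial mixing for two labels when the external field is zero [14] or has one sign [9, 8], and fast mixing on trees with constants depending on the temperature and the degree [5]. The other proves slow mixing for three or more labels near a first-order transition [13, 6, 10]. Neither line covers optimized or state-dependent probabilities. Image data give fields of both signs, for which approximate counting is #BIS-hard [12]. That evidence is conditional, and it does not apply to trees or to probabilities supplied by an oracle.

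We treat segmentation with two fixed region models and an attractive prior. Our results are unconditional.

1. Large moves suffice in principle. Every such posterior has a chain that flips one connected set per step and has relaxation time at most $n$ (Theorem 1).

2. Optimally tuned SWC has polynomial relaxation time for all such posteriors on a family of connected graphs if and only if the maximum leaf number is $O(\log n)$ (Theorem 3). Without tuning, the cost is polynomially related to that of listing all connected sets (Theorem 4). Here auxiliary edges are allowed, and planar graphs do not need them.

3. State-dependent probabilities remove the obstruction on trees. They do not remove it on the lattice with unbounded couplings (Theorem 5), or on bounded-degree planar graphs with bounded couplings and fields (Theorem 6).

The main tool is Theorem 2. It shows that the components of an independent percolation, with arbitrary probabilities on all pairs of vertices, have exponentially small overlap with a simple product distribution. The closest result we know is by Gladkov and Zimin [11], who show that bond percolation stays a constant distance from a random hyperedge. They allow hidden vertices, which we do not, while our application needs an exponential bound.

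## 2. Two obstructions: basic ideas

Consider a background region adjacent to $k$ spots. With probability $1/2$ everything has label $+$. Otherwise the background has label $-$ and the spots have independent uniform labels. To leave the all-plus state, SWC must flip the background together with some spots. With the same probability $q$ on all $k$ edges, the chance of doing so is at most

$$\sum_j\binom kj q^j\min\{(1-q)^{k-j},2^{-k}\}\le\Big(\frac{q+\sqrt{1-q}}{\sqrt2}\Big)^k<0.89^k .$$

The forward move wants $q=1/2$ and the reverse move wants $q=1$, but the cancellation in [2] uses one value for both. Letting $q$ depend on the state repairs this example.

Now replace each spot by a path $u,z,v$ whose ends touch the background. When the background is $-$, let the set of minus vertices in each path be uniform on

$$\emptyset,\quad\{u\},\quad\{v\},\quad\{u,v\},\quad\{u,v,z\}.\tag{1}$$

Thus $z$ may flip only if $u$ *and* $v$ flip, whereas a percolation component can grow through any single edge. No choice of probabilities reproduces (1). The main work is to show that edges between different paths cannot stop these small errors from multiplying.

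## 3. Bayesian formulation

### 3.1. Attractive posteriors

Let $G=\langle V,E\rangle$ be a connected simple graph with $n\ge3$ vertices. A state is a labeling $A\in\{+1,-1\}^V$. A posterior is *attractive* if

$$p(A)\propto\exp\Big\{\sum_{e=\langle u,v\rangle\in E}\beta_e\mathbf 1(A_u=A_v)+\sum_v h_vA_v\Big\},\qquad \beta_e\ge0 .$$

The fields $h_v\in\mathbb R$ carry the data. These are the binary pairwise models that graph cuts can minimize [16].

An *implication* $u\Rightarrow v$ with penalty $\lambda$ multiplies the weight of a state by $e^{-\lambda}$ when $A_u=+$ and $A_v=-$. It is attractive, because

$$\mathbf 1(A_u=+,A_v=-)=\tfrac12\mathbf 1(A_u\ne A_v)+\tfrac14(A_u-A_v).$$

We write $A^+$ for the all-plus state and $A^C$ for the state with minus set $C$. Unless stated otherwise, $c$ and $K$ are positive absolute constants whose values may change between statements.

### 3.2. Markov chain designs

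For a transition matrix $T$ with stationary law $p$, put $Q(A,B)=p(A)T(A,B)$. The relaxation time is

$$\tau=\sup_f\frac{\operatorname{Var}_pf}{\mathcal E(f)},\qquad \mathcal E(f)=\frac12\sum_{A,B}Q(A,B)(f(A)-f(B))^2 .$$

For a set of states $S$ with exit probability $\Phi=Q(S,S^c)/p(S)$, the choice $f=\mathbf 1_S$ gives

$$\tau\ge(1-p(S))/\Phi.\tag{2}$$

If $p(S)\le1/2$, the mixing time is also at least $1/(4\Phi)$, without assuming reversibility [17]. All our lower bounds come from such sets, so they apply to mixing times up to a constant factor.

Let $q$ assign a probability to every pair of vertices. A pair outside $E$ with positive probability is an *auxiliary edge*. Turn the pairs on independently. Let $\mathrm{Rel}(C)$ be the probability that the pairs inside $C$ connect $C$. Let $\partial C$ be the set of pairs with exactly one end in $C$, and put $\mathrm{off}(D)=\prod_{e\in D}(1-q_e)$. Then $C$ is a component with probability

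$$P_q(C)=\mathrm{Rel}(C)\,\mathrm{off}(\partial C).$$

**SWC.** In state $A$, run this percolation on the pairs with equal labels. Choose a component $C$ uniformly, and propose the state $B$ obtained by flipping it. Let $\partial_AC$ consist of the pairs in $\partial C$ with equal labels in $A$. The acceptance rule of [2, Theorem 1] gives

$$Q(A,B)=\rho\,\mathrm{Rel}(C)\min\{p(A)\,\mathrm{off}(\partial_AC),\ p(B)\,\mathrm{off}(\partial_BC)\},\qquad \frac1{2n}\le\rho\le1.\tag{3}$$

Here $\rho\ge 1/n$ is the probability of choosing $C$ given that it is a component. The Gibbs version [2, Theorem 2] replaces $\min\{x,y\}$ by $xy/(x+y)$, which loses at most a factor 2. So (3) covers both versions.

**Percolation samplers.** An *$(M,s)$-sampler* is any Markov chain on labelings, with stationary law $p$, whose step from $A$ has the following form.

1. Select one of $M$ probability vectors on the pairs. The list may depend arbitrarily on $p$ and $A$, and the selection may be random.
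2. Turn the pairs on independently with the selected probabilities.
3. Flip at most $s$ components, chosen by any randomized rule.

SWC is a $(1,1)$-sampler. So are its variants with label-dependent probabilities, probabilities recomputed from the current regions, or other acceptance rules.

## 4. Sampling with ideal moves and with independent edges

Call two states *neighbors* if they differ by flipping a set that is connected in $G$ and has a single label. The first theorem is our benchmark. It adapts the martingale and disagreement coupling argument of [7, 4].

**Theorem 1.** *For an attractive posterior on any graph, connected or not,*

$$\operatorname{Var}_pf\le\sum_{\{A,B\}\text{ neighbors}}\min\{p(A),p(B)\}\,(f(A)-f(B))^2.\tag{4}$$

*Some reversible chain that moves only between neighbors has $\tau\le n$. On a tree, this chain can be taken to be an $(n,1)$-sampler.*

**Proof.** Order the vertices $v_1,\dots,v_n$. For a labeling $\xi$ of $v_1,\dots,v_{i-1}$, let $a=p(A_{v_i}=+\mid\xi)$. The martingale decomposition is

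$$\operatorname{Var}f=\sum_{i,\xi}p(\xi)\,a(1-a)\,\big(\mathbb E[f\mid\xi,+]-\mathbb E[f\mid\xi,-]\big)^2 .$$

Couple the two conditional laws as follows. While some unrevealed vertex is adjacent to a disagreement, reveal it in both copies using a common uniform variable. Conditional marginals are monotone in the conditioning, so the first copy stays above the second. When no such vertex remains, the Markov property lets us complete both copies identically. This coupling $\gamma_\xi$ is supported on neighbors.

Put $W(A,B)=W(B,A)=p(\xi)a(1-a)\gamma_\xi(A,B)$. This is well defined, since a pair of distinct states determines $i$ and $\xi$. For each $A$ and $i$, the weights of the pairs containing $A$ sum to at most $p(A)$. Hence $W(A,B)\le\min\{p(A),p(B)\}$ and $\sum_BW(A,B)\le np(A)$. Jensen's inequality gives

$$\operatorname{Var}f\le\sum_{\{A,B\}}W(A,B)(f(A)-f(B))^2.$$

This proves (4), and the chain with $Q=W/n$ off the diagonal has $\tau\le n$.

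On a tree, order parents before children. Then $\gamma_\xi$ runs down the subtree of $v_i$. For an edge, let $a^\pm$ be the probability that the child is $+$ given that the parent is $\pm$. Given the upper copy, disagreement crosses each $++$ edge independently with probability $1-a^-/a^+$. Given the lower copy, it crosses each $--$ edge independently with probability $1-(1-a^+)/(1-a^-)$. So the chain picks $i$ uniformly, runs a percolation below $v_i$, and either flips the component of $v_i$ or stays. *End of Proof.*

We now show what independent edges cannot do. Let $R\ne\emptyset$ and the *blocks* $U_1,\dots,U_k$ be disjoint subsets of $V$. Given families $\mathcal F_i$ of subsets of $U_i$, let

$$\mathcal F=\{R\cup C_1\cup\dots\cup C_k:\ C_i\in\mathcal F_i\}.$$

**Theorem 2.** *The following hold for all probabilities $q$ on the pairs of $V$.*

*(a) If each block is a single vertex and $\mathcal F_i=\{\emptyset,U_i\}$, then*
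$$\sum_{C\in\mathcal F}\mathrm{Rel}(C)\min\{\mathrm{off}(\partial C),2^{-k}\}\le Ke^{-ck}.$$

*(b) If $U_i=\{u_i,v_i,z_i\}$ and $\mathcal F_i$ consists of the five sets in (1), then*
$$\sum_{C\in\mathcal F}\min\{P_q(C),5^{-k}\}\le Ke^{-ck}.$$

We will bound each summand by a product over blocks. The factors are dependent, since each block sees the others through the quantities

$$\theta_x(D)=1-\prod_{y\in D}(1-q_{xy}),\qquad \theta^i=\big(\theta_x(C\setminus U_i)\big)_{x\in U_i}.$$

The next lemma controls this dependence.

**Lemma 1.** *Suppose $|U_i|\le3$ and $1\le|\mathcal F_i|\le5$. Let $g_i:[0,1]^{U_i}\times\mathcal F_i\to[0,5]$ be 5-Lipschitz in the first argument for the $\ell_1$ norm. Suppose $\prod_{D\in\mathcal F_i}g_i(\theta,D)\le1-\eta$ for all $i$ and $\theta$, where $\eta>0$. Then for $C$ uniform on $\mathcal F$,*

$$\mathbb E\min\Big\{1,\prod_ig_i(\theta^i,C_i)\Big\}\le Ke^{-ck},$$

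*with $c$ and $K$ depending only on $\eta$.*

**Proof.** Choose $\varepsilon\in(0,1)$, depending only on $\eta$, so that $\prod_D(g_i(\theta,D)+\varepsilon)\le1-\eta/2$. Put $\varphi_i=\log(g_i+\varepsilon)$, $\Lambda=5/\varepsilon$ and $\alpha=\eta/10$. Then $|\varphi_i|\le\Lambda$ and $\varphi_i$ is $\Lambda$-Lipschitz. For each fixed $\theta$, its average over $\mathcal F_i$ is at most $-\alpha$.

Call $C$ *bad* if $\sum_i\varphi_i(\theta^i,C_i)\ge-\alpha k/2$. For all other $C$ the product is at most $e^{-\alpha k/2}$, so it suffices to show that bad sets are exponentially rare.

Color the blocks independently and uniformly with $m=\lceil24\Lambda/\alpha\rceil$ colors. Define $\tilde\theta^i$ like $\theta^i$, after deleting from $C$ all blocks with the color of $U_i$. Clearly $\tilde\theta^i_x\le\theta^i_x$.

Fix $C$. If some pair from $x$ to $C\setminus U_i$ is on, the first such pair survives the deletion with probability at least $1-1/m$. Hence $\mathbb E\,\tilde\theta^i_x\ge(1-1/m)\theta^i_x$. By Markov's inequality, $\sum_i\|\theta^i-\tilde\theta^i\|_1\le6k/m$ for at least half of the colorings. If $C$ is bad, these colorings satisfy

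$$\sum_i\big(\varphi_i(\tilde\theta^i,C_i)+\alpha\big)\ge\alpha k/4.\tag{5}$$

Now fix the coloring and let $C$ be random. Under (5), some color contributes at least $\alpha k/(4m)$. Given the blocks of the other colors, all $\tilde\theta^i$ of this color are fixed. Its terms are then independent, with nonpositive means and ranges of length at most $2\Lambda$. Hoeffding's inequality and a union bound show that (5) has probability at most $m\exp\{-\alpha^2k/(32m^2\Lambda^2)\}$. Averaging over colorings, the probability that $C$ is bad is at most twice this. *End of Proof.*

**Proof of Theorem 2.** Fix $r\in R$. Replace each pair by two independent opposite arcs, each with the probability of the pair. The set reachable from $r$ has the same law as the component of $r$, because a search examines each pair at most once (see [18]).

(a) Apply this inside $C$. Every vertex other than $r$ needs an incoming arc, so

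$$\mathrm{Rel}(C)\le\prod_{i:\,C_i=U_i}\theta^i.\qquad\text{Also}\qquad \mathrm{off}(\partial C)\le\prod_{i:\,C_i=\emptyset}(1-\theta^i).$$

Put $g_i(\theta,U_i)=2\theta^2$ and $g_i(\theta,\emptyset)=2(1-\theta)$. Their product is at most $16/27$. The sum in (a) equals

$$\mathbb E\big[\mathrm{Rel}(C)\min\{2^k\mathrm{off}(\partial C),1\}\big]\le\mathbb E\sqrt{\min\{1,\ 2^k\mathrm{Rel}(C)^2\mathrm{off}(\partial C)\}}\le\Big(\mathbb E\min\Big\{1,\prod_ig_i\Big\}\Big)^{1/2}.$$

Lemma 1 finishes this case.

(b) Consider a percolation on $U_i$ and one extra root. The pairs inside $U_i$ keep their probabilities, and the root is joined to $x$ with probability $\theta_x$. Let $\pi_i(D\mid\theta)$ be the probability that the vertices of $U_i$ connected to the root are exactly those of $D$.

Suppose the set reachable from $r$ is $C$. Then $C_i$ is exactly the part of $U_i$ reachable from $C\setminus U_i$ by arcs with heads in $U_i$. For different $i$, these events involve disjoint sets of arcs. Therefore

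$$P_q(C)\le\prod_i\pi_i(C_i\mid\theta^i).$$

Put $g_i=5\pi_i$, which is 5-Lipschitz. By the AM-GM inequality, $\prod_{D\in\mathcal F_i}g_i(\theta,D)\le1$, with equality only if $\pi_i$ is the uniform law on (1).

That law is impossible. Any two of the four vertices would be separated with positive probability, so all six edge probabilities would be below 1. Since $z$ is sometimes reached, one of its three edges has positive probability. Since $\{u\}$ and $\{v\}$ occur, the edges from the root to $u$ and $v$ have positive probability too. Then one of $\{z\},\{u,z\},\{v,z\}$ occurs, a contradiction.

By compactness of $[0,1]^6$, the product is at most $1-\eta$ for an absolute $\eta>0$. The sum in (b) is $\mathbb E\min\{1,5^kP_q(C)\}$, so Lemma 1 applies. *End of Proof.*

## 5. Swendsen-Wang cuts with the best edge probabilities

Let $\tau(p,q)$ be the relaxation time of SWC. Let $\ell$ be the largest number of leaves of a spanning tree of $G$, and let $N$ be the number of nonempty connected vertex sets. Below, $p$ ranges over all attractive posteriors on $G$, and $q$ over all probabilities on the pairs of $V$.

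**Theorem 3.** *With probabilities tuned to the posterior,*
$$K^{-1}e^{c\ell}\le\sup_p\inf_q\tau(p,q)\le e^{K\ell}n^3.$$

**Theorem 4.** *With probabilities chosen before the posterior,*
$$N/n\le\inf_q\sup_p\tau(p,q)\le N^K.$$
*In both theorems, the upper bound needs no auxiliary edges if $G$ is planar.*

The paths of a spanning tree give $N\ge n^2/2$, so $N/n\ge\sqrt{N/2}$. Its non-leaves together with any set of leaves give $N\ge2^\ell$.

### 5.1. Lower bounds

**Proof for Theorem 3.** Take a spanning tree with $\ell$ leaves, and let $R$ be its set of non-leaves. Put implications in both directions on the tree edges inside $R$, and an implication into each leaf from its tree neighbor. Give them all penalty $2n$. Multiply the weight by $2^\ell$ when a fixed vertex of $R$ is $+$.

The states with no penalty are $A^+$, of weight $2^\ell$, and the $2^\ell$ states $A^C$ with $C\supseteq R$, each of weight 1. So $p(A^+)\le1/2$. All other states together have probability at most $2^ne^{-2n}p(A^+)\le e^{-n}p(A^+)$. By (3) and Theorem 2(a), for every $q$ the exit probability of $A^+$ is at most

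$$e^{-n}+\sum_{C\supseteq R}\mathrm{Rel}(C)\min\{\mathrm{off}(\partial C),2^{-\ell}\}\le Ke^{-c\ell}.$$

Now apply (2). *End of Proof.*

**Proof for Theorem 4.** The sum $\sum_CP_q(C)$ is the expected number of components, so it is at most $n$. Hence some connected $C$ has $P_q(C)\le n/N$. Give penalty $\lambda^2$ to each disagreeing edge inside $C$ and to each minus label outside $C$. Multiply the weight by $e^\lambda$ when a fixed vertex of $C$ is $-$.

As $\lambda\to\infty$, we have $p(A^+)\to0$, and $p(B)/p(A^+)\to0$ for every $B\ne A^+,A^C$. The exit probability of $A^+$ is therefore at most $P_q(C)+o(1)$, and (2) applies. *End of Proof.*

### 5.2. Junctions and strings

Let $J$ be the set of vertices of degree other than 2, or a single vertex if $G$ is a cycle. Call its members *junctions*. The edges not inside $J$ form $r$ *strings* $v_0,\dots,v_d$ with $d\ge2$. The ends of a string are junctions, possibly equal, and its interior vertices are not.

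Bankevich and Karpov [1, Theorem 1] prove that a connected graph on at least two vertices, with $b$ vertices of degree other than 2, has a spanning tree with at least $(b-2)/4+2$ leaves. Hence $|J|\le4\ell$.

Also $r\le5\ell$. To see this, join the junctions into a tree using edges inside $J$ and fewer than $|J|$ strings. Add every other string without its last edge. Each added string creates a leaf.

We choose $q$ as follows. If $G$ is planar, put $q_e=1/2$ on the at most $3|J|$ edges inside $J$. Otherwise put $q_e=1/(2|J|)$ on all pairs inside $J$. On a string with $d$ edges put $q_e=1-\delta_e$, with values to be specified that satisfy

$$\delta_e\ge\frac1{10d},\qquad\sum_e\delta_e=\frac12 .$$

All other pairs get probability zero.

Every connected $C$ then has $\mathrm{Rel}(C)\ge e^{-O(\ell)}$. Indeed, all string edges are on with probability at least $2^{-r}$. In the planar case, all edges inside $J$ are on with probability $e^{-O(\ell)}$. In the other case, Cayley's formula shows that any $j\ge1$ junctions are connected among themselves with probability at least

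$$j^{j-2}(2|J|)^{-(j-1)}\Big(1-\frac1{2|J|}\Big)^{j^2/2}\ge e^{-O(|J|)},$$

since $(j/(2|J|))^j\ge e^{-|J|}$. In both cases, all pairs inside $J$ are off with probability at least $e^{-O(\ell)}$.

Write $\delta(D)$ for the product of $\delta_e$ over the string edges in $D$. By (3), neighbors that differ on $C$ satisfy

$$Q(A,B)\ge e^{-O(\ell)}n^{-1}\min\{p(A)\,\delta(\partial_AC),\ p(B)\,\delta(\partial_BC)\}.\tag{6}$$

### 5.3. Upper bounds

**Proof for Theorem 4.** Take $\delta_e=1/(2d)$. A connected set $C$ cuts at most two edges of each string. We claim that the lengths $d$ of the strings it cuts have product at most $N$.

If $C$ contains no junction, it cuts one string, and $d\le n\le N$. Otherwise, remove from $C$ the interiors of the cut strings. What remains is connected and contains an end of each cut string. Regrowing each from that end to any of its $d$ possible lengths gives distinct connected sets. This proves the claim.

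Thus $\delta(\partial C)\ge4^{-r}N^{-2}$. By (4) and (6), $\tau\le e^{O(\ell)}nN^2\le N^K$. *End of Proof.*

**Proof for Theorem 3.** We must avoid paying for the position of the cut in each string. We do so by making $\delta_e$ large where a disagreement entering the string tends to stop.

*Step 1: the probabilities.* Fix a string and put $e_i=\langle v_{i-1},v_i\rangle$. For end labels $\alpha\in\{+,-\}^2$, let $p_\alpha$ be the conditional law of its labels. We treat the two ends as formally distinct.

If $\alpha$ and $\alpha'$ differ only at $v_0$, the two laws are the same monotone two-state Markov chain along the string, started from $+$ and from $-$. Couple them monotonically, and let them move together once they agree. Let $\mu(e_i)$ be the probability that they first agree at $v_i$, so that $\sum_e\mu(e)=1$. The choice of differing end and of the label at the other end gives four such laws $\mu_1,\dots,\mu_4$. Put

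$$\delta_e=\frac1{10}\Big(\frac1d+\mu_1(e)+\dots+\mu_4(e)\Big).$$

*Step 2: moves on one string.* Call the string *strong* if $p_{++}(\text{all }+)\ge1/2$ and $p_{--}(\text{all }-)\ge1/2$, and *weak* otherwise. For all $\alpha\ge\alpha'$ we construct a measure $\Gamma$ on pairs $(X,Y)$ of string labelings with these properties.

- (i) Its mass is at least $1/2$, and its marginals are at most $p_\alpha$ and $p_{\alpha'}$.
- (ii) $Y$ arises from $X$ by flipping an initial and a final segment, possibly empty, from $+$ to $-$. If both ends of a strong string flip, the whole string flips.
- (iii) $\Gamma(X,Y)\le80^2\min\{p_\alpha(X)\delta(\partial_X),\ p_{\alpha'}(Y)\delta(\partial_Y)\}$.

Here $\partial_X$ is the set of string edges with exactly one flipped end and with equal labels in $X$. The set $\partial_Y$ is defined likewise.

*No end flips.* Use the diagonal coupling.

*One end flips,* say $v_0$. Start from the coupling $\gamma$ of Step 1. Suppose the first agreement is at $v_i$ with label $+$. Then $\partial_X=\{e_i\}$ and $\partial_Y=\emptyset$. Let $a_i=p_\alpha(v_0,\dots,v_i\text{ are all }+)$. The Markov property gives

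$$\gamma(X,Y)\le\mu(e_i)\,p_\alpha(X)/a_i\le10\,\delta_{e_i}\,p_\alpha(X)/a_i .$$

Also $\gamma(X,Y)\le p_{\alpha'}(Y)$. Discard these pairs when $a_i<1/8$. The discarded mass is below $1/8$, because every discarded $X$ is $+$ up to the first index with $a_i<1/8$. Treat agreement with label $-$ symmetrically. What remains has mass at least $3/4$ and satisfies (iii) with constant 80.

*Both ends flip.* On a strong string, put mass $1/2$ on the pair (all $+$, all $-$). On a weak string, let $\Gamma_1$ and $\Gamma_2$ be the one-end measures for $(++)\to(-+)$ and $(-+)\to(--)$, and set

$$\Gamma(X,Y)=\sum_{X'}\Gamma_1(X,X')\,\Gamma_2(X',Y)/p_{-+}(X').$$

Without the discarding this would be a coupling, and the discarding removes mass at most $1/4+1/4$. So (i) and (ii) hold. If the whole string flips, (iii) follows from (i). Otherwise an unflipped vertex separates the two segments. Then $X'$ is determined by $(X,Y)$, and neither flip changes the labels on the cut edge of the other. The two one-end bounds multiply to give (iii).

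*Step 3: the law of the junctions.* Let $p_J$ be the marginal of $p$ on $J$. Summing out a string gives a factor $Z_\alpha$, where the matrix $Z$ is a product of positive $2\times2$ transfer matrices. The determinant of each lies between zero and the product of its diagonal entries. Hence

$$0\le\det Z\le p_{++}(\text{all }+)\,p_{--}(\text{all }-)\,Z_{++}Z_{--}.$$

So every such factor is attractive. For a weak string, dividing $Z_{++}$ by a number in $[1,2]$ makes $Z$ rank one, that is, a product of fields. Doing this for all weak strings gives an attractive law $\tilde p$ with $2^{-r}\le\tilde p/p_J\le2^r$. Its graph $G^*$ joins two junctions if they are adjacent in $G$ or are the ends of a strong string.

For a labeling $\xi$ of $J$, let $F(\xi)=\mathbb E[f\mid\xi]$. Applying (4) to $\tilde p$ gives

$$\operatorname{Var}_{p_J}F\le4^r\sum_{(\xi,\xi')}m(\xi,\xi')\,(F(\xi)-F(\xi'))^2,\tag{7}$$

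where $m(\xi,\xi')=\min\{p_J(\xi),p_J(\xi')\}$. The sum is over the at most $4^{|J|}$ pairs in which $\xi'$ arises from $\xi$ by flipping a $G^*$-connected set from $+$ to $-$.

*Step 4: comparison.* Fix such a pair. The strings are independent given the junctions. So the product of the measures from Step 2 is a measure $\Gamma$ on pairs of states, with mass at least $2^{-r}$ and marginals at most $p(\cdot\mid\xi)$ and $p(\cdot\mid\xi')$. By (ii) it is supported on neighbors in $G$. By (iii) and (6),

$$m(\xi,\xi')\,\Gamma(A,B)\le e^{O(\ell)}n\,Q(A,B).$$

Put $V_0=\mathbb E\operatorname{Var}(f\mid\xi)$. Integrate the inequality

$$(F(\xi)-F(\xi'))^2\le3\big[(F(\xi)-f(A))^2+(f(A)-f(B))^2+(f(B)-F(\xi'))^2\big]$$

against $m(\xi,\xi')\Gamma$. This bounds each term of (7) by $e^{O(\ell)}(V_0+n\mathcal E(f))$.

Finally, apply (4) to each law $p(\cdot\mid\xi)$. The flipped sets are now intervals inside strings, for which $\delta(\partial C)\ge(10n)^{-2}$. By (6), $V_0\le e^{O(\ell)}n^3\mathcal E(f)$. Since $\operatorname{Var}f=V_0+\operatorname{Var}_{p_J}F$, the theorem follows. *End of Proof.*

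## 6. Edge probabilities that depend on the state

Say that $G$ has $k$ *petals* if it has a connected set $R$ and $k$ disjoint paths $u_i,z_i,v_i$ outside $R$, with every $u_i$ and $v_i$ adjacent to $R$. Put $M^*=M\sum_{j=1}^s\binom nj$.

We first extend Theorem 2(b) to an $(M,s)$-sampler. Suppose $C$ is a union of at most $s$ components, and choose one representative in each. Turning on all pairs of representatives makes $C$ a single component. So for each state $A$ there are $M^*$ probability vectors $q'$ such that, for every $C\neq\emptyset$, the sampler flips $C$ with probability at most $\sum_{q'}P_{q'}(C)$. Since $x\mapsto\min\{x,5^{-k}\}$ is subadditive, every family $\mathcal F$ as in Theorem 2(b) satisfies

$$\sum_{C\in\mathcal F}\min\{\Pr(\text{the step from }A\text{ flips }C),\ 5^{-k}\}\le KM^*e^{-ck}.\tag{8}$$

**Theorem 5.** *If $G$ has $k$ petals, there is an attractive posterior on $G$, with couplings $O(n)$, for which every $(M,s)$-sampler has $\tau\ge e^{ck}/(KM^*)$. On the square lattice with $n$ pixels, this is $e^{\Omega(n)}$ whenever $M\le e^{\varepsilon n}$ and $s\le\varepsilon n$, for an absolute $\varepsilon>0$.*

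**Proof.** Put implications in both directions on the edges inside $R$. For each petal, put implications into $u_i$ and into $v_i$ from a neighbor in $R$, and add $u_i\Rightarrow z_i$ and $v_i\Rightarrow z_i$. Penalize minus labels outside $R$ and the petals. Let all penalties be $2n$, and multiply the weight by $5^k$ when a fixed vertex of $R$ is $+$.

The states with no penalty are $A^+$, of weight $5^k$, and the states $A^C$ with $C\in\mathcal F$, each of weight 1. So $p(A^+)\le1/2$, and the penalized states have total probability at most $e^{-n}p(A^+)$. Stationarity gives $T(A^+,B)\le p(B)/p(A^+)$. By (8), the exit probability of $A^+$ is at most $e^{-n}+KM^*e^{-ck}$, and (2) applies.

On the lattice, let $R$ consist of the first column and the even rows, and cut the remaining rows into triples. This gives $k=(1/6-o(1))n$. For small $\varepsilon$ and large $n$, we have $M^*\le e^{ck/2}$. *End of Proof.*

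The obstruction persists when the couplings do not grow.

**Theorem 6.** *There are absolute constants $c,\varepsilon,K>0$ such that, for all large $L$, some planar graph with $n=4L^2$ vertices and maximum degree 6 carries an attractive posterior with the following properties. All couplings and fields are at most $K$ in absolute value, and every $(M,s)$-sampler with $M\le e^{\varepsilon n}$ and $s\le\varepsilon n$ has $\tau\ge e^{c\sqrt n}$.*

**Proof.** Take an $L\times L$ lattice with $k=L^2$ sites, and attach a 4-cycle $x,u_x,z_x,v_x$ to each site $x$. Draw the site labels from the zero-field Ising model with coupling $\beta$. Given them, draw the petals independently under the implications

$$x\Rightarrow u_x,\qquad x\Rightarrow v_x,\qquad u_x\Rightarrow z_x,\qquad v_x\Rightarrow z_x,$$

each with penalty $\beta$. The normalizing constant of a petal lies in $[1,8]$ and depends only on $A_x$, so it acts as a bounded field. The posterior is therefore attractive.

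Call a site *regular* if its four implications hold. Let $S_\pm$ be the set of states in which at least $(1-\eta)k$ sites are regular and have label $\pm$. We choose a small constant $\eta\le1/4$ in Step 2, and then take $\beta$ large in terms of $\eta$.

*Step 1: other states are rare.* We use a Peierls argument. Link two disagreeing lattice edges if they lie on a common unit square, and call the resulting classes *contours*. Every unit square contains an even number of edges of a contour $\gamma$, so $\gamma$ is an edge cut. Let $a(\gamma)$ be the size of its smaller side. Then

$$a(\gamma)\le|\gamma|\min\{|\gamma|,L\}.$$

This is clear if $|\gamma|\ge L$. Otherwise uncut rows and uncut columns both exist, and they all lie on one side. The other side lies in the intersection of the cut rows with the cut columns.

The number $Y$ of sites with the minority label is at most $\sum a(\gamma)$ over the contours present. Flipping their smaller sides shows that given distinct contours are all present with probability at most $e^{-\beta\sum|\gamma|}$. There are at most $2L^2\,36^j$ possible contours with $j$ edges. Hence, for large $\beta$,

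$$\mathbb E\,e^{Y/L}\le\prod_\gamma\Big(1+e^{-\beta|\gamma|}\big(e^{a(\gamma)/L}-1\big)\Big)\le\exp\Big\{2L\sum_{j\ge1}j^2(36e^{1-\beta})^j\Big\}\le e^{\eta L/4}.$$

So $\Pr(Y\ge\eta k/2)\le e^{-\eta L/4}$.

Given the site labels, the sites are irregular independently, each with probability at most $7e^{-\beta}$. The chance of at least $\eta k/2$ irregular sites is thus at most $2^k(7e^{-\beta})^{\eta k/2}\le e^{-k}$ for large $\beta$. Altogether, the states outside $S_+\cup S_-$ have probability at most $\zeta=2e^{-\eta L/4}$. By symmetry of the site labels $p(S_\pm)\le1/2$, and therefore $p(S_+)\ge1/2-\zeta$.

*Step 2: direct jumps are rare.* For each $(A,B)\in S_+\times S_-$, choose a set $H$ of $y=\lfloor2\eta k\rfloor$ sites such that every other site is regular in both states, is $+$ in $A$, and is $-$ in $B$. Group the pairs by $H$ and by the labels of $A$ and $B$ on $H$ and its petals. There are at most $\binom ky256^y$ groups.

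Within a group, $A$ is fixed and $B$ ranges within a set of $5^{k-y}$ equally likely states. The flipped sets lie in a family as in Theorem 2(b), with $k-y\ge k/2$ blocks. Moreover,

$$Q(A,B)\le\min\{T(A,B),p(B)\}\le\min\{T(A,B),5^{-(k-y)}\}.$$

By (8), each group contributes at most $KM^*e^{-ck/2}$ to $Q(S_+,S_-)$.

Choose $\eta$ so that $\binom ky256^y\le e^{ck/8}$, and $\varepsilon$ so that $M^*\le e^{ck/8}$. Then $Q(S_+,S_+^c)\le\zeta+Ke^{-ck/4}$, and (2) completes the argument. *End of Proof.*

## 7. Performance analysis

The table lists worst-case relaxation times over all attractive posteriors. The state-dependent row refers to $(\mathrm{poly}(n),1)$-samplers.

| Choice of moves | Path | Star | Square lattice |
|---|---|---|---|
| SWC, best data-independent $q$ | polynomial | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |
| SWC, best data-driven $q$ | $O(n^3)$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |
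| Best state-dependent $q$ | at most $n$ | at most $n$ | $e^{\Theta(n)}$ |
| Arbitrary connected flips | at most $n$ | at most $n$ | at most $n$ |

Two observations in [2] receive rigorous support. First, suitable edge probabilities give SWC a relaxation time bounded independently of the temperature. The Gibbs sampler has no such bound even on a single edge. Second, tuning can gain more than any polynomial in the worst case. On a tree with $\Theta(\log n)$ equal arms joined at one vertex, Theorem 3 gives a polynomial bound, while Theorem 4 gives $n^{\Omega(\log n)}$.

The gain does not extend to all planar graphs. The graph of Theorem 6 has cutwidth $O(\sqrt n)$, so the canonical path argument of [3] gives the Gibbs sampler relaxation time $e^{O(\sqrt n)}$. No sampler covered by that theorem improves the order of this exponent.

These are worst-case results for two fixed models, and they do not conflict with fast convergence on typical images. The lower bounds do not cover chains that keep additional variables between steps, or that flip more than $\varepsilon n$ components at once. The chain of Theorem 1 uses exact conditional marginals, so it shows that good connected moves exist without giving an efficient way to generate them on general graphs.
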